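\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\title{Private Gaussian Multi-sampling at High Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how the sample complexity of $(\eps,\delta)$-differentially private Gaussian multi-sampling depends on the joint total variation error $\alpha$. For a $d$-dimensional Gaussian with unknown mean and covariance, we generate $m$ exactly independent outputs in polynomial time from
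\[
O(m)+\widetilde O\!\left(\frac{d\sqrt m+d(\log\log(1/\alpha))^3}{\eps}\right)
\]
input samples. The tilde hides no dependence on $\alpha$. Zare Moayedi, Yassaee, and Ebrahimi [2026] obtain the same output distribution, but both terms of their bound $m+d\sqrt m/\eps$ are multiplied by powers of $\log(1/\alpha)$.

A second construction replaces our accuracy term by $d^7\log^*(1/\alpha)/\eps$. A third replaces it by $d/\delta$ and permits $\alpha=0$. We prove that $\widetilde\Omega(\min\{d\log^*(1/\alpha)/\eps,\,1/\delta\})$ inputs are necessary even for one output. For fixed $d$ and $\delta\le\eps$, these results determine the sample complexity up to logarithmic factors, uniformly over $0\le\alpha\le1/2$.

Our sampler reweights badly conditioned datasets instead of rejecting them. It computes the weights from coarse to fine and adds noise to their logarithms. The lower bound shows that any very accurate sampler must solve a private interior point problem.
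\end{abstract}

\section{Introduction}

Consider a curator who holds independent records from an unknown Gaussian $P$ and wants to publish $m$ synthetic ones. If the published batch is $\alpha$-close to $P^{\otimes m}$ in total variation, an analyst can use it in place of fresh data, and every error probability changes by at most $\alpha$. Without privacy, $\alpha=0$ costs only $m$ records. We ask what a small $\alpha$ costs under differential privacy.

Private sampling was introduced in~\cite{RSSS21} and developed for Gaussians in~\cite{GHKM23,IKM25,CN25}. Zare Moayedi, Yassaee, and Ebrahimi~\cite{ZYE26} settled its sample complexity, up to logarithmic factors, for each fixed $\alpha>0$. Their outputs are exactly independent, and their mechanism uses
\begin{equation}\label{eq:old}
O\!\left(mL_0+\frac{(d+L_0)(\sqrt{mL_0}+L_0)}{\eps}\right),
\qquad L_0=1+\log\frac{dm}{\alpha\delta\eps},
\end{equation}
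inputs. Their lower bound stays bounded as $\alpha\to0$.

The logarithm in~\eqref{eq:old} has a structural cause. The mechanism rejects datasets that fail a stability test, and a Gaussian sample fails such a test with small positive probability. A smaller error is bought with a larger sample.

\begin{quote}
\emph{How fast must the sample size grow as $\alpha\to0$, and can a private sampler be exact?}
\end{quote}

\paragraph{This work.}
We show that accuracy has a small additive cost, and that this cost cannot be removed.

Our \textbf{first} contribution is a stable reweighting procedure for arbitrary datasets. When the records range over $N$ orders of magnitude, its sample cost is polynomial in $\log N$. This improves the dependence on $\log(1/\alpha)$ in~\eqref{eq:old} exponentially and keeps the optimal dependence on $d$, $m$, and $\eps$.

Our \textbf{second} contribution is a reduction from sampling to finding one crude private ellipsoid, which we call an anchor. Different anchors give an iterated-logarithm bound and an exact sampler.

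Our \textbf{third} contribution is a lower bound that grows as $\alpha\to0$. In particular, an exact sampler needs $\Omega(1/\delta)$ inputs.

\subsection{Our results}

All Gaussians below have arbitrary unknown mean and positive definite covariance.

\begin{definition}[Privacy and accuracy]
Two laws $\mu,\nu$ are $(\eps,\delta)$-close if $\mu(E)\le e^\eps\nu(E)+\delta$ and $\nu(E)\le e^\eps\mu(E)+\delta$ for all events $E$. A mechanism is $(\eps,\delta)$-private if replacing one record always gives $(\eps,\delta)$-close output laws~\cite{DR14}. A mechanism $M:(\R^d)^n\to(\R^d)^m$ is jointly $\alpha$-accurate if, for every Gaussian $P$ and $X\sim P^{\otimes n}$, the law of $M(X)$ is within total variation distance $\alpha$ of $P^{\otimes m}$.
\end{definition}

Tildes hide powers of $\log(3dm/(\eps\delta))$ and \emph{never} hide a function of $\alpha$. We write $\log^*t$ for the number of applications of $\log_2$ needed to bring $t$ to at most one.

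\paragraph{Sampling at high accuracy.}

\begin{theorem}[Upper bound, informal]\label{thm:intro-upper}
For $0\le\alpha<1$ and $0<\eps\le1$, there is an $(\eps,\delta)$-private, jointly $\alpha$-accurate mechanism with exactly independent outputs that uses
\[
O(m)+\widetilde O\!\left(\frac{d\sqrt m}{\eps}+\min\left\{\frac{d(\log\log\frac1\alpha)^3}{\eps},\ \frac{d^7\log^*\frac1\alpha}{\eps},\ \frac d\delta\right\}\right)
\]
inputs. The first and third alternatives are attained in polynomial time.
\end{theorem}

Thus the rate $\widetilde O(m+d\sqrt m/\eps)$ persists down to $\alpha=\exp(-\exp(m^{1/6}))$. The term linear in $m$ also carries no logarithm. For constant $\alpha$, the mechanism of~\cite{ZYE26} remains faster and has fewer logarithmic factors on the term $d\sqrt m/\eps$.

\paragraph{Lower bounds and optimality.}

\begin{theorem}[Lower bound, informal]\label{thm:intro-lower}
For $0\le\alpha\le1/2$ and $0<\eps\le1$, every $(\eps,\delta)$-private, jointly $\alpha$-accurate mechanism needs $\widetilde\Omega(\min\{d\log^*(1/\alpha)/\eps,\,1/\delta\})$ inputs, even when $m=1$.
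\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $d$. Uniformly over $m\ge1$, $0<\delta\le\eps\le1$ with $\delta<1$, and $0\le\alpha\le1/2$, the optimal sample complexity is
\[
\widetilde\Theta_d\!\left(m+\frac{\sqrt m}{\eps}+\min\left\{\frac{\log^*(1/\alpha)}{\eps},\frac1\delta\right\}\right),
\]
whether or not the outputs must be independent.
\end{corollary}

For growing $d$, our upper and lower bounds on the accuracy term do not match. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering\small
\caption{Sample complexity with the dependence on $\alpha$ shown. Here $a=\log(1/\alpha)$, and logarithms of the other parameters are omitted.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Bound & Reference & Samples & Polynomial time\\
\midrule
Upper & \cite{ZYE26} & $ma+(d+a)(\sqrt{ma}+a)/\eps$ & Yes\\
Upper & Random records~\cite{ZYE26} & $m/\delta$ & Yes\\
Upper & \textbf{This work} & $m+d(\sqrt m+\log^3a)/\eps$ & Yes\\
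Upper & \textbf{This work} & $m+(d\sqrt m+d^7\log^*a)/\eps$ & Not claimed\\
Upper & \textbf{This work} & $m+d\sqrt m/\eps+d/\delta$ & Yes\\
\midrule
Lower & \cite{ZYE26} & $m+\min\{d\sqrt m/(\eps+\delta),\,m/\delta\}$ & \\
Lower & \textbf{This work} & $\min\{d\log^*a/\eps,\,1/\delta\}$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional related work}

\paragraph{Private Gaussian sampling.}
The closest work is~\cite{ZYE26}. We use its resampling rule, its privacy comparison for whole batches, and its exact correction by blanks and importance sampling. That paper and~\cite{IKM25} take their weights from Brown, Hopkins, and Smith~\cite{BHS23}. These weights are the component we replace.

\paragraph{Reweighting and localization.}
Rescaling vectors to control their leverage is the idea behind Forster's transform~\cite{For02} and Lewis weights. Our fixed-point map is a capped version of the Lewis weight iteration of Cohen and Peng~\cite{CP15}. Solving increasingly regularized problems with decreasing noise is the iterative localization of Feldman, Koren, and Talwar~\cite{FKT20}. We apply it to one variable per record, so the intermediate guarantee is a form of joint differential privacy~\cite{KPRU14}. Our first anchor uses propose-test-release~\cite{DL09} with an agreement test among blocks, as in~\cite{TCKMS22,AL22}.

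\paragraph{Interior points.}
Bun, Nissim, Stemmer, and Vadhan~\cite{BNSV15} proved an iterated-logarithm lower bound for privately finding a point between the smallest and largest input. They also gave a $d$-fold version for proper learning. Our Lemma~\ref{lem:prefix} is their recursion. Cohen et al.~\cite{CLNSS23} gave a nearly matching algorithm in one dimension. Nissim, Tsfadia, and Yan~\cite{NTY25} extended it to center points and halfspaces, and we use their center point algorithm in one anchor. See~\cite{KT26} for further progress on halfspaces.

\paragraph{Organization.}
Section~\ref{sec:tech} outlines the arguments, and Section~\ref{sec:prelim} states the results we import. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two theorems. Appendix~\ref{app} constructs the anchors.

\section{Techniques}\label{sec:tech}

\subsection{Sampling from badly conditioned data}

Append a $1$ to each record to get $v_i$, and let $T=\sum_iv_iv_i^\top$. Resampling from $T$ is exact but not private. Resampling from a reweighted matrix $B\preceq T$ is private if one record has relative effect $\widetilde O(\eps/\sqrt m)$ on $B$. To reach error $\alpha$, we must find such a $B$ on all datasets outside a set of probability about $\alpha$. Some of these datasets range over an enormous number of scales.

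\paragraph{Step 1: Bound the range.}
We privately release a matrix $U\preceq T$ such that most records satisfy $v_i^\top U^{-1}v_i\le e^N$. This is the anchor. It is the only step that can reject, and it rejects only when some $d+3$ records are extremely close to degenerate. Later steps pay only for $\log N$, so $N$ may be very large.

\paragraph{Step 2: Refine the weights.}
Give record $i$ weight $e^{t_i}\le1$. We want every leverage to be $O(\tau)$, where $\tau=\widetilde O(d/n)$. Each $t_i$ may have to travel a distance of about $N$. A regularizer that allows travel over distance $\rho$ also lets one record move the other log-weights by $O(\rho)$ in $\ell_1$.

However, no single log-weight moves by more than $O(\tau\rho)$. \textbf{The $\ell_2$ sensitivity is therefore $O(\sqrt\tau\rho)$, much less than the distance traveled.} Gaussian noise hides this change and preserves the progress. We recenter at the noisy weights, halve $\rho$, and repeat. After about $\log N$ rounds we have $\rho=1$, and one record has effect $O(\tau)$ on $B$.

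\paragraph{Step 3: Correct the distribution.}
Every downweighted record accounts for a definite share of $\log\det T$. This is the property needed by the correction of~\cite{ZYE26}, which then restores an exact product law.

\subsection{Lower-bound ideas}

Any dataset, slightly blurred, has bounded likelihood ratio against a sample from some Gaussian. For small enough $\alpha$, the sampler must therefore return a point near the data on \emph{every} blurred dataset. We place about $d/2$ hard interior point instances in independent directions. A point near the data solves at least one of them, and privacy limits the total success probability to a small constant plus $O(n\delta)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Put $p=d+1$ and $v_i=(x_i^\top,1)^\top$. For $I,A\subseteq[n]$, define
\[
T_I=\sum_{i\in I}v_iv_i^\top,\qquad T=T_{[n]},\qquad D_A=\frac{\det T}{\det T_{A^c}},
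\]
with $D_A=\infty$ if $T_{A^c}$ is singular. The letter $C$ denotes a universal constant that may change between uses, and $\|\cdot\|_*$ is the nuclear norm. For $B\succ0$ and $0\preceq B'\preceq B$, we often use
\begin{equation}\label{eq:matrix}
vv^\top\preceq(v^\top B^{-1}v)B,\qquad B'\succeq\frac{\det B'}{\det B}\,B.
\end{equation}

\subsection{Gaussian resampling}

Let $n\ge m+d+2$. Write a positive definite $p\times p$ matrix as
$B=\left(\begin{smallmatrix}S+b\mu\mu^\top&b\mu\\ b\mu^\top&b\end{smallmatrix}\right)$. If $b>m$, let $F_B$ be the law of
\begin{equation}\label{eq:batch}
Y=\one_m\mu^\top+(I_m-\one_m\one_m^\top/b)^{1/2}ZS^{1/2},
\end{equation}
where $Z$ is the top $m$ rows of a uniform $(n-1)\times d$ matrix with orthonormal columns. If $b\le m$, let $F_B$ be the point mass at zero. We write $\widetilde Y$ for $Y$ with a column of ones appended.

\begin{fact}[{\cite[Lemmas 4.2, 4.5, and 4.6]{ZYE26}}]\label{fact:resample}\leavevmode
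\begin{enumerate}
\item For Gaussian input, the conditional law $\nu_T$ of the dataset given $T$ does not depend on $P$. Under $\nu_T$, the first $m$ rows have law $F_T$.
\item If $b>m$, any $r\ge1$ rows of $Y\sim F_B$ have density
\[
f_B^{(r)}(Y)=c_{n,r,d}\,\frac{b^{(n-2)/2}}{(b-r)^{(n-r-2)/2}}\,(\det B)^{-r/2}\det(I_r-\widetilde YB^{-1}\widetilde Y^\top)^{(n-r-d-2)/2}
\]
on $\{\widetilde Y^\top\widetilde Y\prec B\}$, and zero elsewhere.
\item There are universal $c_*>0$ and $C_*\ge1$ with the following property. Let $t\ge1$, $n\ge C_*(k+m+d+t)$, and $B_{pp},B'_{pp}\in[n-k,n]$. If
\[
\beta:=\|B^{-1/2}B'B^{-1/2}-I\|_*\,(\sqrt{mt}+t)\le c_*,
\]
then $F_B$ and $F_{B'}$ are $(C_*\beta,\,C_*pe^{-t})$-close.
\end{enumerate}
\end{fact}

Part~3 is stated in~\cite{ZYE26} for weighted statistics of datasets. Every $B\succ0$ with $b\le n$ is one: give weight $b/n$ to $n$ records of suitable mean and scatter.

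The next bound follows the proof of~\cite[Lemma 4.10(1)]{ZYE26}.

\begin{lemma}[Density domination]\label{lem:dom}
If $0\prec B\preceq T$ and $b\ge(n+m)/2$, then $f_B^{(r)}\le(\det T/\det B)^rf_T^{(r)}$.
\end{lemma}

\begin{proof}
The support and the last determinant in Fact~\ref{fact:resample}(2) both grow with $B$. Let $\psi(b)$ be the factor that depends only on $b$. The derivative of $\log(b^{r/2}\psi(b))$ is $r(2b-n-r+2)/(2b(b-r))$, which is nonnegative in our range. Hence $\psi(b)/\psi(n)\le(n/b)^{r/2}$. Finally, $n/b\le\det T/\det B$ by~\eqref{eq:matrix}.
\end{proof}

\begin{fact}[{Determinant tilting~\cite[Section 4.3 and Appendix A.4]{ZYE26}}]\label{fact:tilt}
Let $|A|=a$, and let $q\ge1$ be an integer with $n-a-d-2q\ge1$. Then
\[
Z_{a,q}:=\E_{\nu_T}D_A^q=\Bigl(\frac n{n-a}\Bigr)^q\prod_{i=1}^d\prod_{j=1}^q\frac{n-i-2j}{n-a-i-2j},
\]
and the law $D_A^q\,d\nu_T/Z_{a,q}$ can be sampled in $O(n^3)$ operations.
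\end{fact}

The calculation there takes $q=\lfloor n/3\rfloor$ but uses only the stated inequality. Indeed, $D_A^{-1}=\frac{n-a}{n}\det(I-H^\top H)$ for an $a\times d$ block $H$ of a uniform frame with $n-1$ rows. The density of $H$ is proportional to $\det(I-H^\top H)^{(n-a-d-2)/2}$, so tilting replaces $n-1$ by $n-1-2q$. The product formula gives
\begin{equation}\label{eq:Z}
Z_{a,\lfloor n/3\rfloor}\le e^{2pa}\quad\text{if }a+d\le n/12,\qquad Z_{n-d-3,\,1}\le n^p.
\end{equation}

\subsection{Privacy tools}

We use postprocessing, group privacy, the Laplace mechanism, and basic and advanced composition~\cite{DR14}. Changing a mechanism by $O(\delta)$ in total variation on every input preserves $(O(\eps),O(\delta))$-privacy when $\eps\le1$. Running an $(\eps,\delta)$-private mechanism on a uniform subset containing a fraction $s$ of the records is $(s(e^\eps-1),s\delta)$-private~\cite{BBG18}.

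\begin{fact}[Gaussian composition~\cite{BS16}]\label{fact:gauss}
Suppose two processes run for $J$ rounds. In round $r$, each emits a Gaussian vector with covariance $\sigma_r^2I$ and a mean determined by the past. If the means are within $\beta\sigma_r$ in $\ell_2$ for every past, then the transcripts are $(J\beta^2/2+\beta\sqrt{2J\log(1/\delta)},\delta)$-close.
\end{fact}

\begin{fact}[{\cite[Theorem 3, with parameters from Theorems 8 and 10]{NTY25}}]\label{fact:hull}
Let $\mathcal X\subset\R$ be finite. There is an $(\eps,\delta)$-private algorithm that, given $k$ points of $\mathcal X^p$, returns a point in their convex hull with probability at least $1-\delta$. It requires
$k\ge p^{5.5}\eps^{-1}\log^*|\mathcal X|\cdot\operatorname{polylog}(p\log^*|\mathcal X|/(\eps\delta))$.
\end{fact}

\section{Private multi-sampling with small error}\label{sec:upper}

We now state Theorem~\ref{thm:intro-upper} precisely. Running time counts real arithmetic operations, with elementary functions, matrix square roots, and exact uniform and Gaussian draws available.

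\begin{theorem}[Independent outputs at every accuracy]\label{thm:upper}
Let $d,m\ge1$, $0\le\alpha<1$, $0<\eps\le1$, and $0<\delta<1$. Put $\eta=\alpha/(2m)$ and $\Lambda=\log(3dm/(\eps\delta))$. Let $W$ be any finite quantity among
\[
W_1=\frac{d(\log\log(16/\alpha))^3}{\eps},\qquad W_2=\frac{d^7\log^*(2/\alpha)}{\eps},\qquad W_3=\frac d\delta.
\]
There is an $(\eps,\delta)$-private mechanism $M$ on
\begin{equation}\label{eq:main}
n\le Cm+C\Lambda^C\bigl(d\sqrt m/\eps+W\bigr)
\end{equation}
records such that, for every Gaussian $P$ and $X\sim P^{\otimes n}$, the law of $M(X)$ is exactly
\begin{equation}\label{eq:law}
\bigl((1-\eta)P+\eta\,\mathcal N(0,I_d)\bigr)^{\otimes m}.
\end{equation}
Its joint error is therefore at most $m\eta=\alpha/2$. The running time is $\operatorname{poly}(n,\log(2/\alpha))$ for $W_1$ and $\operatorname{poly}(n)$ for $W_3$.
\end{theorem}

After rescaling the parameters, it suffices to assume $\delta\le1/100$ and prove $(O(\eps),O(\delta))$-privacy. Throughout,
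\[
L=\log(n/\delta),\qquad\theta_0=1/(100C_*),\qquad\theta\in[\theta_0/4,\theta_0].
\]
The mechanism starts from the following object.

\begin{definition}[Anchors]
A matrix $U\succ0$ \emph{covers} record $i$ at level $N$ if $v_i^\top U^{-1}v_i\le e^N$. It is an $(N,\theta)$-\emph{anchor} if $U\preceq T$ and it covers all but $\theta n$ records.

An $(R,N,\theta)$-\emph{anchor algorithm} outputs a positive definite matrix or $\bot$, and has two properties on every dataset. First, it outputs a matrix that is not an $(N,\theta)$-anchor with probability $O(\delta)$. Second, whenever it outputs $\bot$, it has found a set $I$ of $d+3$ indices with $D_{I^c}\ge e^R$. This \emph{witness} $I$ is not released.
\end{definition}

\paragraph{Proof roadmap.}
Section~\ref{sec:weights} analyzes one round of reweighting. Section~\ref{sec:local} combines the rounds and proves privacy. Section~\ref{sec:correct} makes the output law exact. Section~\ref{sec:complete} inserts the anchors and counts samples.

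\subsection{Balanced weights}\label{sec:weights}

Fix $V\succ0$, nonzero vectors $u_1,\dots,u_n\in\R^p$, and $0<\tau\le1/10$. For $t\in\R^n$, define
\[
B(t)=V+\sum_ie^{t_i}u_iu_i^\top,\qquad \ell_i(t)=e^{t_i}u_i^\top B(t)^{-1}u_i,\qquad g_i(t)=\log\frac{\tau}{u_i^\top B(t)^{-1}u_i}.
\]
The leverages $\ell_i(t)=\tau e^{t_i-g_i(t)}$ satisfy
\begin{equation}\label{eq:trace}
\tr(B(t)^{-1}V)+\sum_i\ell_i(t)=p.
\end{equation}
Vector inequalities are coordinatewise. Call $t\le0$ \emph{$a$-balanced} if $\ell_i(t)\le e^a\tau$ for all $i$, and $\ell_i(t)\ge e^{-a}\tau$ whenever $t_i<0$. For a center $c\in\R^n$ and a scale $\rho\ge1$, define $\Phi=\Phi_{c,\rho}$ by
\[
\Phi_i(t)=\min\left\{0,\ \frac{\rho g_i(t)+c_i}{\rho+1}\right\}.
\]

The first lemma shows that a slightly perturbed center loses little balance.

\begin{lemma}[The fixed point]\label{lem:fixed}
The map $\Phi$ preserves order and contracts $\ell_\infty$ distances by the factor $\rho/(\rho+1)$. Its fixed point $t$ satisfies
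\begin{equation}\label{eq:kkt}
\ell_i(t)\le\tau e^{(c_i-t_i)/\rho},\qquad\text{with equality if }t_i<0.
\end{equation}
In particular, $t$ is $(\|t-c\|_\infty/\rho)$-balanced. If $s$ is $a$-balanced and $\|c-s\|_\infty\le\beta\rho$, then $\|t-c\|_\infty\le(a+2\beta)\rho$.
\end{lemma}

\begin{proof}
The map $g$ preserves order. For $h\ge0$ we have $B(t+h\one)\preceq e^hB(t)$, so $g(t+h\one)\le g(t)+h\one$. Hence $g$ is $1$-Lipschitz in $\ell_\infty$, which proves the first sentence. Rearranging $t=\Phi(t)$ gives~\eqref{eq:kkt}. Contraction also gives, for every $s$,
\begin{equation}\label{eq:residual}
\|t-s\|_\infty\le(\rho+1)\|\Phi(s)-s\|_\infty.
\end{equation}
If $s$ is $a$-balanced, then $g_i(s)-s_i\ge-a$ for all $i$, and $g_i(s)-s_i\le a$ when $s_i<0$. When $s_i=0$, we have $\Phi_i(s)\le s_i$ automatically. Thus $|\Phi_i(s)-s_i|\le(a+\beta)\rho/(\rho+1)$ in both cases. Apply~\eqref{eq:residual} and the triangle inequality.
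\end{proof}

The second lemma bounds the effect of one record. A subscript $-z$ omits coordinate $z$.

\begin{lemma}[Deleting a record]\label{lem:delete}
Suppose the fixed point satisfies $\|t-c\|_\infty\le\rho$. Let $t^-$ be the fixed point after deleting $u_z$, with center $c_{-z}$, and let $B^-$ be its matrix. Then $B^-\preceq B(t)$ and
\[
\|t_{-z}-t^-\|_2\le7\sqrt\tau\,\rho,\qquad \tr\bigl(B(t)^{-1}(B(t)-B^-)\bigr)\le23\tau\rho.
\]
\end{lemma}

\begin{proof}
Write $\ell_i=\ell_i(t)$ and $\Delta=t_{-z}-t^-$. Let $\Phi^-$ and $\ell_i^-$ be the map and the fixed-point leverages after deletion.

By~\eqref{eq:kkt}, every $\ell_i$ is at most $e\tau$. Removing term $z$ from $B(t)$ leaves a matrix between $(1-e\tau)B(t)$ and $B(t)$. Each $g_i$ therefore decreases, by at most $2e\tau$. Hence $\Phi^-(t_{-z})\le t_{-z}$, and the iterates from $t_{-z}$ decrease to $t^-$. Together with~\eqref{eq:residual}, this gives
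\[
0\le\Delta_i\le2e\tau\rho,\qquad B^-\preceq B(t).
\]
The first term of~\eqref{eq:trace} can only increase under deletion, so
\[
\sum_{i\ne z}(\ell_i^--\ell_i)\le\ell_z\le e\tau.
\]
If $\Delta_i=0$, then $\ell_i^-\ge\ell_i$. If $\Delta_i>0$, then $t_i^-<0$, so~\eqref{eq:kkt} is an equality for $t^-$. In that case
\[
\ell_i^--\ell_i\ge\tau e^{(c_i-t_i)/\rho}(e^{\Delta_i/\rho}-1)\ge\frac{\tau\Delta_i}{e\rho}.
\]
Summing gives $\|\Delta\|_1\le e^2\rho$, and so $\|\Delta\|_2^2\le2e^3\tau\rho^2\le49\tau\rho^2$. The trace in the statement equals $\ell_z+\sum_{i\ne z}\ell_i(1-e^{-\Delta_i})$, which is at most $e\tau(1+e^2\rho)\le23\tau\rho$.
\end{proof}

\subsection{Private refinement of the weights}\label{sec:local}

Given the anchor level $N\ge0$, set
\begin{gather*}
\gamma=\frac{\delta}{n^2},\qquad\tau=\frac{12(d+L)}{\theta_0n},\qquad N_1=N+n+\log\frac n\gamma,\\
J=\left\lceil\log_2\Bigl(2N_1+2\log\frac e\tau\Bigr)\right\rceil,\qquad\rho_r=2^{J-r},\qquad\sigma_r=\frac{\rho_r}{32J\sqrt L}.
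\end{gather*}
Then $J=O(L+\log(N+2))$. We assume, for a large enough $C$, that
\begin{equation}\label{eq:size}
n\ge C\left[m+(d+L)\left(\frac{\sqrt{mL}}{\eps}+\frac{J^3L^2}{\eps^2}\right)\right].
\end{equation}

\begin{algorithm}[H]
\caption{Reweighting from a matrix $U\succ0$}\label{alg:reweight}
\begin{algorithmic}[1]
\State Set $V=\gamma U$ and $c^0=0$.
\State Set $u_i=v_i$ if $v_i^\top V^{-1}v_i\le e^{N_1}$. Otherwise \emph{clip} the record: scale $v_i$ down to $u_i$ with $u_i^\top V^{-1}u_i=e^{N_1}$.
\For{$r=0,\dots,J$}
\State Obtain $\hat t^r$ by applying $\Phi_{c^r,\rho_r}$ to $0$ a total of $\lceil(\rho_0+1)\log(\rho_0/\gamma)\rceil$ times.
\State If $r<J$, draw $\xi^{r+1}\sim\mathcal N(0,\sigma_{r+1}^2I_n)$ and set $c^{r+1}=\hat t^r+\xi^{r+1}$.
\EndFor
\State Set $A=\{i:\hat t_i^J<0\}$. If any record was clipped, add all uncovered records to $A$.
\State \Return $B=B(\hat t^J)/(1+\gamma)$ and $A$.
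\end{algorithmic}
\end{algorithm}

Call the noise \emph{small} if $\|\xi^r\|_\infty\le\rho_r/(8J)$ for all $r$. This fails with probability at most $2nJe^{-8L}\le\delta$. Let $t^r$ be the exact fixed point in round $r$.

\begin{lemma}[Properties of the reweighting]\label{lem:cert}
Let the dataset and $U\succ0$ be arbitrary. As long as the noise is small,
\begin{equation}\label{eq:invariant}
\|t^r-c^r\|_\infty\le\Bigl(\frac12+\frac r{2J}\Bigr)\rho_r\le\rho_r,\qquad t^r\le\hat t^r\le t^r+\gamma\one.
\end{equation}
If all the noise is small, at most $\theta n$ coordinates of $\hat t^J$ are negative. If also $U$ is an $(N,\theta)$-anchor, then
\begin{equation}\label{eq:cert}
|A|\le2\theta n,\qquad\frac{T_{A^c}}{1+\gamma}\preceq B\preceq T,\qquad D_A\ge e^{\tau|A|/3}.
\end{equation}
\end{lemma}

\begin{proof}
Since $B(t)\succeq V$, we always have $g_i\ge\log\tau-N_1\ge-\rho_0/2$. This gives the first inequality of~\eqref{eq:invariant} for $r=0$.

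Suppose it holds in round $r$. Then $t^r$ is $1$-balanced, so $t_i^r<0$ implies $\tau/e\le\ell_i(t^r)\le e^{t_i^r+N_1}$. Hence $\|t^r\|_\infty\le\rho_0$. The iterates from $0$ decrease to $t^r$, and the prescribed number of steps brings them within $\gamma$. It follows that
\[
\|c^{r+1}-t^r\|_\infty\le\gamma+\frac{\rho_{r+1}}{8J}\le\frac{\rho_{r+1}}{4J}.
\]
Lemma~\ref{lem:fixed}, with $s=t^r$ and $a=1/2+r/(2J)$, completes the induction.

Put $\hat B=B(\hat t^J)$. If $\hat t_i^J<0$, then $t_i^J<0$ and $\ell_i(\hat t^J)\ge e^{-1-\gamma}\tau\ge\tau/3$. By~\eqref{eq:trace}, there are at most $3p/\tau\le\theta n$ such indices.

Now let $U$ be an anchor. Then $|A|\le2\theta n$. Clipped records are uncovered, so every record outside $A$ enters $\hat B$ with weight one. Thus $T_{A^c}\preceq\hat B\preceq\gamma U+T\preceq(1+\gamma)T$.

For the last claim we may assume $T_{A^c}\succ0$. Suppose some record $i$ was clipped. Then all records outside $A$ are covered, so $T_{A^c}\preceq ne^NU$, while $v_i^\top U^{-1}v_i>ne^{N+n}$. Hence $D_A\ge v_i^\top T_{A^c}^{-1}v_i\ge e^n$. If no record was clipped, then
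\[
D_A\ge\frac{\det(V+T)}{\det(V+T_{A^c})}\ge\frac{\det\hat B}{\det(V+T_{A^c})}\ge\exp\Bigl(\sum_{i\in A}\ell_i(\hat t^J)\Bigr)\ge e^{\tau|A|/3}.
\]
The first step holds because $\det(H+T_A)/\det H$ decreases in $H\succ0$. The third uses $\det(I-E)\le e^{-\tr E}$ for $0\preceq E\preceq I$.
\end{proof}

\begin{lemma}[Privacy of the batch]\label{lem:privacy}
Assume~\eqref{eq:size}. Run an $(O(\eps),O(\delta))$-private $(R,N,\theta)$-anchor algorithm. If it returns $\bot$, output $\bot$. Otherwise run Algorithm~\ref{alg:reweight} and output a draw from $F_B$. This mechanism is $(O(\eps),O(\delta))$-private.
\end{lemma}

\begin{proof}
Let $x,x'$ differ in record $z$, and first fix an anchor $U$ for $x$. Then $U_{pp}\le n$, and on either dataset at most $\theta n+1$ records are clipped. We use nothing else about $U$.

Define a \emph{reference process} by running Algorithm~\ref{alg:reweight} and the final draw on the $n-1$ common records, with the same public parameters and with exact fixed points. We show that the true process on either dataset is close to it.

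\emph{The noisy centers.}
Condition on coordinate $z$ of every noise vector. At a cost of $\delta$, assume these coordinates are small. The transcript $(c^1_{-z},\dots,c^r_{-z})$ now determines $c^0,\dots,c^r$ in the true process, and hence all its noise so far. Call the transcript \emph{good} if that noise is small. Modify the true process to follow the reference process once the transcript is not good. This changes its law by at most $\delta$.

After a good transcript, Lemma~\ref{lem:delete} and~\eqref{eq:invariant} bound the distance between the two means of $c^{r+1}_{-z}$ by
\[
7\sqrt\tau\rho_r+\gamma\sqrt n\le8\sqrt\tau\rho_r=512J\sqrt{\tau L}\,\sigma_{r+1}.
\]
After any other transcript the means agree. Condition~\eqref{eq:size} gives $\tau J^3L^2\le\eps^2$. By Fact~\ref{fact:gauss}, the transcripts are $(O(\eps),\delta)$-close.

\emph{The final draw.}
Fix a good full transcript, and let $B^-$ be the last reference matrix before division by $1+\gamma$. We have $B^-\preceq B(t^J)\preceq\hat B\preceq e^\gamma B(t^J)$. Since $\rho_J=1$, Lemma~\ref{lem:delete} gives
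\[
\|\hat B^{-1/2}B^-\hat B^{-1/2}-I\|_*=\tr\bigl(\hat B^{-1}(\hat B-B^-)\bigr)\le\gamma p+23\tau\le24\tau.
\]
Also $(1-2\theta)n-1\le\hat B_{pp}\le(1+\gamma)n$ and $B^-_{pp}\ge(1-24\tau)\hat B_{pp}$. After division by $1+\gamma$, both corner entries lie in $[(1-3\theta)n,n]$. Apply Fact~\ref{fact:resample}(3) with $t=L$ and $k=\lceil3\theta n\rceil$. By~\eqref{eq:size}, the two draws are $(O(\eps),\delta)$-close.

\emph{Combining the stages.}
Composition shows that the true process on each of $x,x'$ is $(O(\eps),O(\delta))$-close to the reference process. So the two true processes are close to each other. For an output event, let $\pi_x(U)$ be its probability given the first-stage output $U$. We have shown that
\[
\pi_x(U)\le\min\{1,e^{O(\eps)}\pi_{x'}(U)\}+O(\delta)
\]
if $U$ is an anchor for $x$, and this is trivial if $U=\bot$. Other values of $U$ have probability $O(\delta)$ on input $x$. Integrating and using privacy of the anchor algorithm proves the lemma.
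\end{proof}

\subsection{Making the output law exact}\label{sec:correct}

This subsection adapts the selector of~\cite[Section 4.3]{ZYE26}. The change is in how rejection is paid for. We charge it to the witness, so $\eta$ enters only through
\begin{equation}\label{eq:R}
R=m\log(1/\eta)+(2d+4)\log n+\log(1/\delta).
\end{equation}
When $\alpha=0$, we take $R=\infty$.

\begin{lemma}[From an anchor to a sampler]\label{lem:reduction}
Assume~\eqref{eq:size}, and let $R$ be as in~\eqref{eq:R}. An $(O(\eps),O(\delta))$-private $(R,N,\theta)$-anchor algorithm on $n$ records yields an $(O(\eps),O(\delta))$-private mechanism on $n$ records with output law~\eqref{eq:law}. It makes at most two anchor calls and $\operatorname{poly}(n,N)$ further operations.
\end{lemma}

\begin{proof}
\emph{The base sampler.}
Let $\bar F_B$ be the law obtained from $F_B$ by blanking each row independently with probability $\eta$. Define a sampler $\mathcal A$ that also records, without releasing it, a set $A$.

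If the anchor algorithm returns $\bot$ with witness $I$, record $A=I^c$ and output the all-blank batch. Otherwise run Algorithm~\ref{alg:reweight} and check~\eqref{eq:cert}. If the check fails, replace $(B,A)$ by $(T,\varnothing)$, which satisfies it. Output a draw from $\bar F_B$, or the all-blank batch if $B$ is singular. By Lemma~\ref{lem:cert}, the replacement has probability $O(\delta)$ on every dataset. So $\mathcal A$ is $(O(\eps),O(\delta))$-private by Lemma~\ref{lem:privacy}.

\emph{An envelope for its density.}
Fix $T\succ0$. For each set that can be recorded, define
\[
(q_A,w_A)=\begin{cases}\bigl(\lfloor n/3\rfloor,\ e^{\delta-\tau n|A|/12}\bigr),&|A|\le2\theta n,\\[2pt] \bigl(1,\ \delta n^{-2d-4}\bigr),&|A|=n-d-3.\end{cases}
\]
Let $\omega$ be a run of $\mathcal A$ on a dataset from $\nu_T$, stopped just before the output is drawn. Let $A_\omega$ be its recorded set, and let $h_\omega$ be the density of its output law relative to $\bar F_T$. We claim that, almost surely,
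\begin{equation}\label{eq:envelope}
h_\omega\le w_AD_A^{q_A}\qquad\text{for }A=A_\omega.
\end{equation}
Without rejection, Lemma~\ref{lem:dom} and~\eqref{eq:cert} give $h_\omega\le((1+\gamma)^pD_A)^m\le e^\delta D_A^m$. The claim follows from $q_A-m\ge n/4$ and $D_A\ge e^{\tau|A|/3}$. On rejection with $\eta>0$, we have $h_\omega\le\eta^{-m}=w_Ae^R\le w_AD_A$. If $\eta=0$, rejection requires a singular $T_I$, which has probability zero.

Write $Z_A=Z_{|A|,q_A}$ and $\kappa=\sum_Aw_AZ_A$. This number does not depend on $T$. By~\eqref{eq:Z} and $\tau n/12\ge2p+L$,
\[
1\le\kappa\le e^\delta\bigl(1+e^{2p-\tau n/12}\bigr)^n+n^{d+3}\cdot\delta n^{-2d-4}\cdot n^p\le e^{2\delta}+\delta.
\]

\emph{The selector.}
On a dataset with $T\succ0$, proceed as follows.
\begin{enumerate}
\item Draw a proposal $\zeta\sim\bar F_T$. Independently draw $A$ with probability $w_AZ_A/\kappa$.
\item Draw a dataset from $D_A^{q_A}d\nu_T/Z_A$ and simulate a run $\omega$ on it.
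\item If $A_\omega=A$, raise a flag with probability $h_\omega(\zeta)/(w_AD_A^{q_A})$, where $D_A$ refers to the simulated dataset.
\item If the flag is raised, output a fresh run of $\mathcal A$ on the real dataset. Otherwise output $\zeta$.
\end{enumerate}
Step~3 is valid by~\eqref{eq:envelope}. If $T$ is singular, run $\mathcal A$ with probability $1/\kappa$ and otherwise output the all-blank batch.

Let $G_T$ be the output law of $\mathcal A$ on a dataset from $\nu_T$. The sampling weights cancel in step~3, so for every event $E$,
\[
\Pr\{\zeta\in E,\ \text{flag}\}=\frac1\kappa\sum_A\E_{\nu_T}\Bigl[\one_{\{A_\omega=A\}}\int_Eh_\omega\,d\bar F_T\Bigr]=\frac{G_T(E)}{\kappa}.
\]
In particular, the mechanism runs $\mathcal A$ with probability $1/\kappa=1-O(\delta)$ on every input. This proves privacy.

On Gaussian input conditioned on $T$, the flagged branch contributes $G_T/\kappa$ and the other branch contributes $\bar F_T-G_T/\kappa$. The total is $\bar F_T$. By Fact~\ref{fact:resample}(1), the unconditional output is $P^{\otimes m}$ with independent blanks. Replacing the blanks by independent standard Gaussians gives~\eqref{eq:law}.

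The law of $A$ depends only on $|A|$, and $h_\omega$ is explicit by Fact~\ref{fact:resample}(2). Since $\rho_0=\operatorname{poly}(n,N)$, the running time is as stated.
\end{proof}

\subsection{The complete mechanism and its sample size}\label{sec:complete}

It remains to supply anchors. Appendix~\ref{app} proves the following.

\begin{lemma}[Four anchors]\label{lem:anchors}
Let $3\le R<\infty$. There are $(O(\eps),O(\delta))$-private $(R,N,\theta_0)$-anchor algorithms under each of these conditions.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
 & Number of records & Level $N$\\
\midrule
(a) & $n\ge CdL/\eps$ & $O(d^2RL/\eps)$\\
(b) & $n\ge CL^C(d^{3/2}+d\log^3R)/\eps$ & $O(dL)$\\
(c) & $n\ge CL^Cd^7(\log^*R)/\eps$ & $O(d)$\\
(d) & $n\ge CdL/\delta$ & $2\log p$\\
\bottomrule
\end{tabular}
\end{center}
Algorithm (a) works for every $\theta\in[\theta_0/4,\theta_0]$. Algorithms (a) and (b) run in time $\operatorname{poly}(n,R)$. Algorithm (d) permits $R=\infty$ and runs in time $\operatorname{poly}(n)$.
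\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $n$ be the integer part of the right side of~\eqref{eq:main}. If $n\ge m/\delta$, release $m$ distinct random records, each replaced by a standard Gaussian with probability $\eta$. This is $(0,\delta)$-private and has law~\eqref{eq:law}, as in~\cite[Corollary 4.11]{ZYE26}. So assume $n<m/\delta$, which gives $L=O(\Lambda)$.

Set $\eps_0=1$ if $m<d$, and $\eps_0=\max\{\eps,m^{-1/2}\}$ otherwise. Set $\delta_0=\min\{1/100,\delta\eps_0/\eps\}$. Apply Lemma~\ref{lem:reduction} with parameters $(\eps_0,\delta_0)$ to a uniform subset of $\lfloor n\eps/\eps_0\rfloor$ records. The output law is~\eqref{eq:law}, and subsampling gives $(O(\eps),O(\delta))$-privacy.

Choose the anchor as follows. For $W_1$, use (a) if $m<d$ and (b) if $m\ge d$. For $W_2$ use (c), and for $W_3$ use (d). For $\alpha>0$, equation~\eqref{eq:R} gives
\[
\log R=O(\Lambda+\log\log(16/\alpha)),\qquad\log^*R=O(\Lambda+\log^*(2/\alpha)).
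\]
After multiplication by $\eps_0/\eps$, each anchor requirement is at most $O(\Lambda^{O(1)}(d\sqrt m/\eps+W))$. For (b), this uses $d^{3/2}\le d\sqrt m$.

After the same multiplication, condition~\eqref{eq:size} asks for
\[
O\!\left(\frac{\eps_0m}{\eps}+\Lambda^{O(1)}\Bigl(\frac{d\sqrt m}{\eps}+\frac{dJ^3}{\eps\eps_0}\Bigr)\right)
\]
records. The first term is at most $m+d\sqrt m/\eps$. With anchors (b)--(d), we have $J=O(\Lambda)$ and $1/\eps_0\le\sqrt m$. With anchor (a), we have $\eps_0=1$ and $J=O(\Lambda+\log\log(16/\alpha))$. In every case~\eqref{eq:main} suffices. The time bounds follow from Lemmas~\ref{lem:reduction} and~\ref{lem:anchors}.
\end{proof}

\section{Lower bounds for small error}\label{sec:lower}

The lower bound of~\cite{ZYE26} correlates the output with a typical Gaussian sample, and it already applies at constant error. To obtain growth as $\alpha\to0$, we instead examine the mechanism on very unlikely inputs.

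\begin{theorem}\label{thm:lower}
Let $d,m\ge1$, $0\le\alpha<1$, $0<\eps\le1$, and $0<\delta<1$. Every $(\eps,\delta)$-private, jointly $\alpha$-accurate mechanism on $n$ records satisfies
\[
n\ge\min\left\{\frac{d}{4\eps}\Bigl(\log^*\frac1\alpha-\log^*\frac d\eps-C\Bigr),\ \frac1{20\delta}\right\}.
\]
In particular, $\alpha=0$ requires $n\ge1/(20\delta)$.
\end{theorem}

Fix such a mechanism. We use only its first output vector, denoted $Y$.

\subsection{Accuracy keeps the output near arbitrary data}

\begin{lemma}[Blurred datasets]\label{lem:blur}
Let $x_1,\dots,x_n\in\R^d$ have diameter at most $2$, and let $0<\xi\le1$. Put $K=(7n/\xi)^{nd}$ and $Q=\sqrt{12\log K}$, and suppose $\alpha\le K^{-2}$. Run the mechanism on independent records drawn from $\mathcal N(x_i,\xi^2I)$. With probability at least $5/7$, every $\phi\in\R^d$ satisfies
\[
|\langle\phi,Y-x_1\rangle|\le Q\Bigl(\sqrt2\,\xi\|\phi\|+\sqrt n\max_i|\langle\phi,x_i-x_1\rangle|\Bigr).
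\]
\end{lemma}

\begin{proof}
Let $\Sigma=2\xi^2I+\sum_i(x_i-x_1)(x_i-x_1)^\top$ and $P=\mathcal N(x_1,\Sigma)$. Write $\|y\|_\Sigma^2=y^\top\Sigma^{-1}y$. Then $\Sigma\preceq6nI$, and
\[
\|y-x_1\|_\Sigma^2\le2\|y-x_i\|_\Sigma^2+2\|x_i-x_1\|_\Sigma^2\le\|y-x_i\|^2/\xi^2+2.
\]
So the density of $\mathcal N(x_i,\xi^2I)$ is at most $e(\sqrt{6n}/\xi)^d\le(7n/\xi)^d$ times that of $P$. The blurred dataset thus has density at most $K$ relative to $P^{\otimes n}$.

On input from $P^{\otimes n}$, accuracy and a chi-square tail bound give
\[
\Pr\{\|Y-x_1\|_\Sigma>Q\}\le\alpha+2^{d/2}e^{-Q^2/4}\le2K^{-2}.
\]
On the blurred dataset, this probability is at most $2/K\le2/7$. Outside this event, $|\langle\phi,Y-x_1\rangle|\le Q(\phi^\top\Sigma\phi)^{1/2}$ for every $\phi$.
\end{proof}

\subsection{Privacy hides a common prefix}

Say that an algorithm \emph{succeeds} on a tuple of strings if its output begins with their longest common prefix. The next lemma is the recursion of~\cite{BNSV15}. We include the proof because we need a small success probability and a separate $\delta_i$ for each input.

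\begin{lemma}[Common prefixes]\label{lem:prefix}
Let $b\ge2$, $S_1=1$, and $S_{h+1}=b^{S_h}+1$. For each $h\ge1$, there is a distribution $\mathcal D_h$ on $h$-tuples of strings in $[b]^{S_h}$ with the following property. An algorithm that is $(2,\delta_i)$-private in its $i$th input, for each $i$, succeeds on $\mathcal D_h$ with probability at most $\sum_{i=1}^h(e^2/b+\delta_i)$.
\end{lemma}

\begin{proof}
Let $\mathcal D_1$ be a uniform digit. Comparing with a run on a fixed digit proves the case $h=1$.

Identify $[b]^{S_h}$ with $\{1,\dots,b^{S_h}\}$ in lexicographic order. To sample $\mathcal D_{h+1}$, draw $(z_1,\dots,z_h)\sim\mathcal D_h$ and a uniform string $s\in[b]^{S_{h+1}}$. For $i\le h$, let $s_i$ consist of the first $z_i$ digits of $s$ followed by ones. Let $s_{h+1}=s$.

Run an algorithm on $(s_1,\dots,s_{h+1})$, and let $z$ be the length of the common prefix of its output and $s$. Success implies $z\ge\min_iz_i$. There are two cases.

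If $z\le\max_iz_i$, then the string with index $z$ begins with the common prefix of the strings $z_i$. The randomized map $(z_1,\dots,z_h)\mapsto z$ is $(2,\delta_i)$-private in input $i$. By induction, this case has probability at most $\sum_{i\le h}(e^2/b+\delta_i)$.

If $z>\max_iz_i$, then the output matches digit $\max_iz_i+1$ of $s$. Given the $z_i$, this digit is uniform and independent of $s_1,\dots,s_h$. Replacing $s_{h+1}$ by a fixed string bounds the probability of this case by $e^2/b+\delta_{h+1}$.
\end{proof}

\subsection{Embedding the instances and conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $n\delta\le1/20$. Set
\[
r=\lceil d/2\rceil,\quad k=\lceil1/\eps\rceil,\quad h=\lceil n/(rk)\rceil,\quad b=100rh,\quad S=S_h.
\]
Let $\Theta=(CndbS)^3$ and $\xi=\Theta^{-S-1}$, and take $K,Q$ from Lemma~\ref{lem:blur}. Since $Q^2=O(ndS\log\Theta)$, a large $C$ gives $\Theta\ge32rbQ\sqrt n$. We show that $\alpha\le K^{-2}$ is impossible.

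\emph{Encoding the strings.}
Map $s\in[b]^S$ to $\psi(s)=\sum_ts_t\Theta^{-t}\in[0,1]$. If two strings first differ at digit $t$, their images are at distance between $\frac34\Theta^{-t}$ and $2b\Theta^{-t}$.

Identify $\R^d$ isometrically with the hyperplane
\[
\Bigl\{(a,a')\in\R^r\times\R^{d+1-r}:\ \sum_ja_j=1\Bigr\},
\]
noting that $d+1-r\ge r$. Divide the $n$ input positions into groups indexed by $(j,i)\in[r]\times[h]$, of sizes $0\le k_{ji}\le k$. Independently for each $j$, draw $(s_{j1},\dots,s_{jh})\sim\mathcal D_h$. Fill group $(j,i)$ with copies of $(e_j,\psi(s_{ji})e_j)$. These points have diameter at most $2$.

Blur the records as in Lemma~\ref{lem:blur}, run the mechanism, and write $Y=(a,a')$. For instance $j$, answer with a string whose image is nearest to $a'_j/a_j$. Answer arbitrarily if $a_j=0$.

\emph{Some instance succeeds.}
Suppose $\alpha\le K^{-2}$ and the event of Lemma~\ref{lem:blur} holds. Choose $j$ with $a_j\ge1/r$, and let $z\le S$ be the length of the common prefix in instance $j$. The functional $\phi(a,a')=a'_j-\psi(s_{j1})a_j$ has norm at most $\sqrt2$. It vanishes on the unblurred records of other instances. On those of instance $j$, its absolute value is at most $2b\Theta^{-z-1}$. Therefore
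\[
|\phi(Y)|\le\bigl(2b+2Q+4bQ\sqrt n\bigr)\Theta^{-z-1}\le8bQ\sqrt n\,\Theta^{-z-1}.
\]
Dividing by $a_j$ gives $|a'_j/a_j-\psi(s_{j1})|\le\Theta^{-z}/4$. The image of the answer is then within $\Theta^{-z}/2$ of $\psi(s_{j1})$. So the answer has the correct first $z$ digits. Hence some instance succeeds with probability at least $5/7$.

\emph{Privacy forbids this.}
View the procedure as an algorithm for instance $j$ that draws the other instances itself. Since $k\eps\le2$, group privacy makes it $(2,e^2k_{ji}\delta)$-private in input $i$. By Lemma~\ref{lem:prefix} and a union bound, some instance succeeds with probability at most
\[
\sum_{j,i}\Bigl(\frac{e^2}{b}+e^2k_{ji}\delta\Bigr)=\frac{e^2}{100}+e^2n\delta<\frac12.
\]
This contradiction proves $1/\alpha<K^2$.

\emph{Counting the levels.}
The numbers $y_i=b^2S_i$ satisfy $y_{i+1}\le2^{y_i}$, so $\log^*S\le h+\log^*(b^2)$. Also, $\log K$ is bounded by a polynomial in $S$ and $dh/\eps$. Thus
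\[
\log^*(1/\alpha)\le h+\log^*(dh/\eps)+O(1)\le2h+\log^*(d/\eps)+O(1).
\]
The theorem follows from $h\le1+2n\eps/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-lower} and Corollary~\ref{cor:tight}]
Applied at error $1/2$, \cite[Theorem 5.1]{ZYE26} gives
\[
n=\widetilde\Omega\bigl(m+\min\{d\sqrt m/(\eps+\delta),\,m/\delta\}\bigr).
\]
This is $\widetilde\Omega(\min\{d/\eps,1/\delta\})$, which proves Theorem~\ref{thm:intro-lower} when $\log^*(1/\alpha)\le2(\log^*(d/\eps)+C)$. Theorem~\ref{thm:lower} covers the other case. For $\delta\le\eps$, the displayed bound is also $\widetilde\Omega(m+\sqrt m/\eps)$. Theorem~\ref{thm:upper} matches the sum of the two lower bounds when $d$ is fixed.
\end{proof}

\section{Conclusion}

High accuracy has a small additive cost in private Gaussian multi-sampling. In fixed dimension, and up to logarithmic factors, this cost grows as $\log^*(1/\alpha)/\eps$ until it reaches $1/\delta$, where exact sampling becomes possible. Two gaps remain in high dimension. We do not know whether the accuracy term can be $\widetilde O(d\log^*(1/\alpha)/\eps)$; by Lemma~\ref{lem:reduction}, an anchor of that cost with $N=\operatorname{poly}(n)$ would suffice. We also do not know whether the additive cost of exactness must grow with $d$.

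\begin{thebibliography}{99}\small
\bibitem{AL22} H. Ashtiani and C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT, 2022.
\bibitem{BBG18} B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. NeurIPS, 2018.
\bibitem{BHS23} G. Brown, S. Hopkins, and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT, 2023.
\bibitem{BNSV15} M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. FOCS, 2015.
\bibitem{BS16} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{CN25} A. Cheu and D. Nayak. Differentially private multi-sampling from distributions. arXiv:2412.10512.
\bibitem{CLNSS23} E. Cohen, X. Lyu, J. Nelson, T. Sarl\'os, and U. Stemmer. \~Optimal differentially private learning of thresholds and quasi-concave optimization. STOC, 2023.
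\bibitem{CP15} M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.
\bibitem{DL09} C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.
\bibitem{DR14} C. Dwork and A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
\bibitem{FKT20} V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC, 2020.
\bibitem{For02} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.
\bibitem{GHKM23} B. Ghazi, X. Hu, R. Kumar, and P. Manurangsi. On differentially private sampling from Gaussian and product distributions. NeurIPS, 2023.
\bibitem{IKM25} V. Iverson, G. Kamath, and A. Mouzakis. Optimal differentially private sampling of unbounded Gaussians. COLT, 2025.
\bibitem{KT26} D. Karni and E. Tsfadia. Private component-by-component learning. arXiv:2610.05102.
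\bibitem{KPRU14} M. Kearns, M. Pai, A. Roth, and J. Ullman. Mechanism design in large games: Incentives and privacy. ITCS, 2014.
\bibitem{NTY25} K. Nissim, E. Tsfadia, and C. Yan. Differentially private quasi-concave optimization: Bypassing the lower bound and application to geometric problems. arXiv:2504.19001.
\bibitem{RSSS21} S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg. Differentially private sampling from distributions. NeurIPS, 2021.
\bibitem{TCKMS22} E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, and U. Stemmer. FriendlyCore: Practical differentially private aggregation. ICML, 2022.
\bibitem{ZYE26} R. Zare Moayedi, M. H. Yassaee, and J. B. Ebrahimi. Optimal private Gaussian multi-sampling. arXiv:2611.30146.
\end{thebibliography}

\appendix
\section{Anchor constructions for the upper bound}\label{app}

We prove the four parts of Lemma~\ref{lem:anchors}.

\subsection{An anchor without prior bounds}

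For part (a), we choose a block of records that agrees with most other blocks. We then hide its Cholesky factor with noise whose rows have rapidly increasing scales. This is modeled on the standard construction of almost invariant measures on the triangular group.

\paragraph{The test.}
Form $K=\lfloor n/(d+3)\rfloor$ disjoint blocks of $d+3$ records, with matrices $T_1,\dots,T_K$. Say that blocks $g,h$ \emph{agree} if both matrices are positive definite and $e^{-R}T_g\preceq T_h\preceq e^RT_g$. Let $s$ count the ordered pairs in $[K]^2$ that disagree. Its sensitivity is at most $2K$.

Add Laplace noise of scale $2K/\eps$, clipped to $[-\theta K^2/4,\theta K^2/4]$. Return $\bot$ if the result exceeds $\theta K^2/4$. Clipping occurs with probability $e^{-\theta K\eps/8}\le\delta$, so the test is $(\eps,O(\delta))$-private.

Rejection implies $s>0$. Then some $T_g$ is singular or violates $T_g\succeq e^{-R}T$. By~\eqref{eq:matrix}, that block is a witness. Acceptance implies $s\le\theta K^2/2$.

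\paragraph{The release.}
On acceptance, choose a block $g$ that agrees with the most blocks. Write $T_g=GG^\top$ with $G$ lower triangular and with positive diagonal. Put $\lambda=CpRL/\eps$. Let $\Xi$ be diagonal with entries $e^{i\lambda+\xi_i}$, where the $\xi_i$ are independent Laplace variables of scale $pR/\eps$. Let $\Gamma$ be a $p\times p$ standard Gaussian matrix. Output
\[
U=e^{-2(p+2)\lambda}(G\Xi\Gamma)(G\Xi\Gamma)^\top.
\]
Except with probability $O(\delta)$, all $|\xi_i|\le\lambda/4$ and the singular values of $\Gamma$ lie in $[e^{-\lambda},e^\lambda]$. In that case $e^{-2(p+3)\lambda}T_g\preceq U\preceq T_g\preceq T$. Every record in a block that agrees with $g$ is covered at level $N=R+2(p+3)\lambda$. At most $\theta n/2+d+3\le\theta n$ records remain.

\paragraph{Privacy.}
Fix neighboring datasets. If both have $s>\theta K^2/2$, both runs reject. Otherwise both have $s\le\theta K^2/2+2K$, so each chosen block agrees with at least $(1-\theta/2)K-2$ blocks. Some unchanged block agrees with both choices. The Cholesky factors therefore satisfy $G'=GH$, where $H$ is lower triangular with positive diagonal and $\|H\|,\|H^{-1}\|\le e^R$.

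It suffices to compare $\Xi\Gamma$ with $H\Xi\Gamma$. Let $H_0$ be the diagonal part of $H$. Then $H\Xi=H_0\Xi(I+E)$, where $E$ is strictly lower triangular and
\[
E_{ij}=\frac{H_{ij}\Xi_{jj}}{H_{ii}\Xi_{ii}}\qquad(i>j).
\]
If all $|\xi_i|\le\lambda/4$, then $|E_{ij}|\le e^{2R-\lambda/2}\le\delta/p^2$. Given $\Xi$, the relative entropy of $(I+E)\Gamma$ with respect to $\Gamma$ is $p\|E\|_F^2/2$. By Pinsker's inequality, $H\Xi\Gamma$ is within $O(\delta)$ of $H_0\Xi\Gamma$ in total variation.

Finally, $H_0$ shifts $(\xi_i)$ by a vector of $\ell_1$ norm at most $pR$. So $H_0\Xi$ and $\Xi$ are $(\eps,0)$-close. Composing with the test proves (a). \qed

\subsection{Anchors from a subsample}

\begin{lemma}\label{lem:sub}
Run an $(R,N,\theta_0/2)$-anchor algorithm on a uniform subset of $n_1\ge CdL$ of the $n$ records. The result is an $(R,N+2\log p,\theta_0)$-anchor algorithm for the whole dataset.
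\end{lemma}

\begin{proof}
Enlarging $T$ preserves witnesses and the inequality $U\preceq T$. For $I\subseteq[n]$ with $|I|\le p$, let $\Pi_I=\{\sum_{i\in I}a_iv_i:|a_i|\le1\}$. By Hoeffding's inequality, except with probability $(n+1)^pe^{-\theta_0^2n_1/2}\le\delta$, every $\Pi_I$ that misses more than $\theta_0n$ records misses more than $\theta_0n_1/2$ sampled records.

Suppose this holds and $U$ is an anchor for the subsample. Among the covered sampled records, choose a basis $I$ of their span with maximum volume. By Cramer's rule, all of them lie in $\Pi_I$. Hence $\Pi_I$ contains all but $\theta_0n$ records. Each $v\in\Pi_I$ satisfies $v^\top U^{-1}v\le p^2e^N$.
\end{proof}

\begin{proof}[Proof of part (d)]
Sample $n_1=\Theta(dL)$ records, enough for Lemma~\ref{lem:sub}. Output their matrix $\sum v_iv_i^\top$, or $\bot$ if it is singular. On the subsample this is an anchor algorithm with $R=\infty$ and $N=0$. A given record is sampled with probability $n_1/n\le\delta$, so the algorithm is $(0,\delta)$-private.
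\end{proof}

\begin{proof}[Proof of part (b)]
On $n_1$ records, run the mechanism of Lemma~\ref{lem:privacy} with anchor (a), privacy parameter $1$, $\theta=\theta_0/4$, and batch size $m_1=d+3$. Here $J=O(L+\log R)$. So some $n_1=O(L^{O(1)}(d^{3/2}+d\log^3R))$ satisfies~\eqref{eq:size} and Lemma~\ref{lem:sub}. If the mechanism returns $\bot$, do the same. Otherwise output $U'=\widetilde Y^\top\widetilde Y$, or the identity if this is singular.

Except with probability $O(\delta)$, the run rejects or~\eqref{eq:cert} holds. In the latter case, the support of $F_B$ gives $U'\preceq B\preceq T$. Let $\Pi=I-\one\one^\top/m_1$. By~\eqref{eq:batch}, the rows of $Y$ have scatter $S^{1/2}Z^\top\Pi ZS^{1/2}$. Hence
\[
\frac{\det U'}{\det B}=\frac{m_1}{b}\det(Z^\top\Pi Z)\ge\frac{m_1}{n_1}\det(Z^\top\Pi Z).
\]
By Fact~\ref{fact:resample}(1), the right side has the law of $1/D_{I^c}$ for a fixed set $I$ of $d+3$ among $n_1$ Gaussian records. By~\eqref{eq:Z} and Markov's inequality, it is at least $\delta n_1^{-p}$ with probability at least $1-\delta$.

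On that event, \eqref{eq:matrix} gives $U'\succeq\delta n_1^{-p}B$. So $U'$ covers every record outside $A$ at level $\log(2n_1^p/\delta)=O(dL)$, and $|A|\le\theta_0n_1/2$. Now take the $n_1$ records to be a uniform subset of $n\ge n_1/\eps$ records. Subsampling gives privacy, and Lemma~\ref{lem:sub} gives coverage.
\end{proof}

\subsection{An anchor with iterated-logarithm cost}

\begin{proof}[Proof of part (c)]
Run algorithm (a) with $\theta=\theta_0/2$, and stop if it rejects. Otherwise let $U$ be its output and $N_0$ its level. Put $w_i=U^{-1/2}v_i$ for covered records and $w_i=0$ for the others. Round each $w_i$ to a nearest $\bar w_i\in\mathbb Z^p$. The coordinates lie in a public set $\mathcal X$ of size $O(e^{N_0})$, so $\log^*|\mathcal X|=O(L+\log^*R)$.

Let $k=\lfloor\theta_0n/(2p)\rfloor$. For $j=1,\dots,p$, do the following.
\begin{enumerate}
\item Choose a unit vector $\phi_j$ orthogonal to $y_1,\dots,y_{j-1}$ by a fixed rule.
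\item Remove the $k$ remaining points with the largest $|\langle\phi_j,\bar w_i\rangle|$, breaking ties by index. Flip their signs to make these inner products nonnegative.
\item Apply Fact~\ref{fact:hull} to this multiset, with parameters $(\eps/\sqrt{pL},\delta/p)$. Add $\phi_j$ to the result to obtain $y_j$.
\end{enumerate}
Output $U'=U^{1/2}(\sum_jy_jy_j^\top)U^{1/2}/(9p^2)$, or the identity if this is singular. The bound on $n$ in (c) makes $k$ large enough for step~3.

\emph{Privacy.}
Fix the earlier releases. If two multisets differ by one replacement, then so do their top $k$ elements, and so do the remainders. By induction, every call in step~3 receives neighboring inputs. Advanced composition gives $(O(\eps),O(\delta))$-privacy.

\emph{Containment.}
Except with probability $O(\delta)$, the run rejects, or $U$ is an anchor and all calls succeed. Consider the latter case. Then $T'=U^{-1/2}TU^{-1/2}\succeq I$. In the norm $(y^\top T'^{-1}y)^{1/2}$, each $w_i$ has length at most $1$ and each $\bar w_i$ at most $1+\sqrt p$. So each $y_j$ has length at most $3\sqrt p$. By~\eqref{eq:matrix}, $\sum_jy_jy_j^\top\preceq9p^2T'$, which gives $U'\preceq T$.

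\emph{Coverage.}
Put $\mu_j=\langle\phi_j,y_j\rangle$. Every point remaining after round $j$ satisfies $1+|\langle\phi_j,\bar w_i\rangle|\le\mu_j$. Hence $|\langle\phi_j,y_l\rangle|\le\mu_j$ for $l>j$, while $\langle\phi_j,y_l\rangle=0$ for $l<j$. Since $\mu_j\ge1$, the $y_j$ form a basis.

Take a covered record that was never removed, and write $w_i=\sum_la_ly_l$. Since $|\langle\phi_j,w_i\rangle|\le\sqrt p\,\mu_j$, we get $|a_j|\le\sqrt p+\sum_{l>j}|a_l|$. Thus $|a_j|\le\sqrt p\,2^{p-j}$, and
\[
v_i^\top U'^{-1}v_i=9p^2\sum_ja_j^2\le9p^34^p.
\]
At most $\theta_0n/2+pk\le\theta_0n$ records were uncovered or removed. So $U'$ is an anchor at level $O(d)$.
\end{proof}

\end{document}
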